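# The Optimal Convergence Rate of Gradient Descent for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many gradient steps does a recurrent neural network (RNN) need to memorize $n$ sequences of length $L$? Does stochastic gradient descent (SGD) need more steps than gradient descent (GD)? For wide Elman networks with ReLU activation and $d$ outputs, Allen-Zhu, Li and Song proved that $\widetilde O((nLd)^{59}\delta^{-2}\log\frac1\varepsilon)$ steps suffice when the first tokens are $\delta$-separated.

We show that, for the same network and initialization, GD converges linearly with time constant $O(nL^3\sqrt{\log(nL)}/\delta)$. So does SGD with any batch size. We prove a lower bound of $\Omega(nL^3\sqrt{\log n}/\delta)$ for all constant step sizes of order $1/\text{width}$. This determines the worst-case rate of GD at such step sizes up to a constant factor whenever $L\le n^{O(1)}$. Our upper bounds need width $\widetilde O(n^4L^{25}d/\delta^4)$, independent of $\varepsilon$, and they extend to sequences that share prefixes.

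# 1 Introduction

Gradient methods can fit arbitrary labels with a wide enough neural network, although the objective is neither convex nor smooth. This was proved for one hidden layer [8, 11] and then for deep networks [2, 18]. Recurrent networks are harder, because one random matrix acts at every time step and every time step carries its own label.

**Recurrent Neural Networks.** Allen-Zhu, Li and Song [3] gave the first such theorem for ReLU RNNs. Their bounds are polynomial in the sequence length, which rules out exponentially exploding or vanishing gradients. The degrees are large, however: with $m$ neurons, they use $(nLd\log m)^{59}\delta^{-2}\log\frac1\varepsilon$ steps of GD. They also require all sequences to begin with different tokens. We know of no later improvement of these guarantees for this model.

## 1.1 Our Question

- *What is the true convergence rate of GD and SGD on a wide ReLU RNN?*
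- *Does this rate survive when training sequences have common prefixes, as sentences do?*

**Our Result.** We keep the network, initialization, loss and algorithms of [3].

**Theorem** (informal). *Suppose the first tokens are $\delta$-separated and $m\ge\widetilde\Omega(n^4L^{25}d/\delta^4)$. Then GD, and SGD with any batch size, reach loss $\varepsilon$ in*
$$O\Big(\frac{nL^3\sqrt{\log(nL)}}{\delta}\log\frac{nL}{\delta\varepsilon}\Big)$$
*steps. On some such data set, for all large $m$, every constant step size of order $1/m$ needs $\Omega\big(\frac{nL^3\sqrt{\log n}}{\delta}\log\frac1\varepsilon\big)$ steps.*

The table omits logarithmic factors. Its second row concerns a different model, with $L$ layers and one label per input, and is included for orientation.

| | GD steps | SGD steps (batch size 1) | width |
|---|---|---|---|
| RNN [3] | $(nLd)^{59}/\delta^2$ | $(nLd)^{57}/\delta^2$ | unspecified polynomial |
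| feedforward [18] | $n^2L^2/\delta$ | $n^5/\delta^2$ | $n^8L^{12}d/\delta^4$ (GD), $n^{17}L^{12}d/\delta^8$ (SGD) |
| RNN, this paper | $nL^3/\delta$ | $nL^3/\delta$ | $n^4L^{25}d/\delta^4$ |
| RNN, our lower bound | $nL^3/\delta$ | $nL^3/\delta$ (expected loss) | all large widths |

**Our Contribution.**

- We find the optimal exponents of $n$, $L$, $d$ and $\delta$ in the rate. In particular, the dependence $\delta^{-2}$, which [3] did try to optimize, improves to $\delta^{-1}$.
- SGD on one sequence per step has the same rate as GD. Both use the step size $d/(nL^3m)$, which does not depend on $\delta$.
- We only need two sequences to be separated where they first differ. This covers every corpus over a separated vocabulary. If common prefixes carry conflicting labels, GD still converges linearly to the global minimum. Footnote 10 of [3] notes that a relaxation is possible, without stating one.

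## 1.2 Other Related Works

Allen-Zhu and Li [1] and Wang et al. [16] prove generalization bounds for ReLU RNNs on structured targets, with small inputs or small input weights. Cayci and Eryilmaz [6] obtain width logarithmic in $n$ for diagonal RNNs with smooth activations and realizable targets. These results take $\mathrm{poly}(1/\varepsilon)$ steps. The infinite-width tangent kernel of an RNN was computed in [4, 17], and [16] gives finite-width estimates for its entries under their scaling. We determine its worst-case condition number.

For one hidden layer, Song [14] showed that the worst-case least eigenvalue of the ReLU derivative kernel has order $\delta/\sqrt{\log n}$; see also [5, Remark 4.7], and [10] for earlier bounds. Lemma D.2 is a non-uniform version of the power-series argument for such bounds (cf. [5]). The first half of Theorem 4(b) is the analogue of Song's example for our kernel.

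We borrow several other ideas:

- From [3]: Gram–Schmidt conditioning, splitting vectors into sparse blocks, and expanding products in the flipped gates.
- From Hand and Voroninski [9]: the weight distribution condition, which underlies Lemma A.1.
- From [13, 18]: the path-length argument for GD.
- From Liu et al. [12]: analyzing SGD through the distance to the set of minimizers. Their radius scales with the inverse failure probability, and our epoch argument makes this dependence logarithmic.

# 2 Notations and Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $a=b\pm e$ for $|a-b|\le e$. Let $\phi(x)=\max(x,0)$.

We use the arc-cosine kernels [7]
$$\psi_0(\cos\theta)=1-\frac\theta\pi,\qquad \psi_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
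Here $\psi_0(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\psi_1'=\psi_0$. Both are power series with nonnegative coefficients summing to one. For $k\ge1$, the coefficients of $\psi_0$ of degree at least $k$ sum to $\mathrm{tail}(k)=\Theta(k^{-1/2})$.

## 2.1 Elman Recurrent Neural Network

We are given tokens $x_{i,\ell}\in\mathbb R^{d_x}$ and labels $y^*_{i,\ell}\in\mathbb R^d$ of norm at most one, for $i\in[n]$ and $\ell\in[L]$, where $L\ge2$. As in [3], each first token $x_{i,1}$ is a unit vector with last coordinate $1/\sqrt2$.

**Assumption 2.1.** *There is $\delta\in(0,1]$ such that, if sequences $i$ and $j$ first differ at position $\ell$, then $\|x_{i,\ell}-x_{j,\ell}\|\ge\delta$.*

The assumption of [3] is the special case in which all first tokens are distinct. Define
$$\delta_*=\begin{cases}\delta&\text{if all first tokens are distinct,}\\ \min(\delta,L^{-1/4})&\text{otherwise,}\end{cases}\qquad\quad \kappa=\frac{nL^3\sqrt{\log(nL)}}{\delta_*}.$$

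We index the network by the distinct nonempty *prefixes* $u$ of the training sequences. Let $|u|$ be the length of $u$, let $x_u$ be its last token, and let $u-j$ be $u$ with its last $j$ tokens removed. Let $\mathcal U$ be the set of prefixes of length at least two, so $|\mathcal U|\le nL$. The network computes
$$h_\emptyset=0,\qquad g_u=Wh_{u-1}+Ax_u,\qquad h_u=\phi(g_u)=D_ug_u\in\mathbb R^m,$$
and outputs $Bh_u$. Here $D_u=\mathrm{diag}(\mathbf 1_{g_u\ge0})$ is the matrix of gates.

At random initialization, $W_0$ and $A$ have i.i.d. $\mathcal N(0,2/m)$ entries and $B$ has i.i.d. $\mathcal N(0,1/d)$ entries. We fix a failure probability $\zeta\in(0,1/2]$ and put $\iota=\log(m/\zeta)$.

## 2.2 Objective and Gradient

Only $W$ is trained. Writing $u(i,\ell)$ for the length-$\ell$ prefix of sequence $i$, the objective is
$$f=\sum_{i=1}^nf_i,\qquad f_i(W)=\frac12\sum_{\ell=2}^L\|Bh_{u(i,\ell)}-y^*_{i,\ell}\|^2 .$$

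Let $\bar y_u$ be the average of the labels attached to prefix $u$. Put $r_i=(Bh_{u(i,\ell)}-\bar y_{u(i,\ell)})_{\ell\ge2}$ and $r=(r_1,\dots,r_n)$. Then
$$f(W)=f^*+\tfrac12\|r(W)\|^2,\qquad f^*=\tfrac12\sum_i\sum_{\ell\ge2}\|y^*_{i,\ell}-\bar y_{u(i,\ell)}\|^2 .$$
No predictor that reads tokens in order has loss below $f^*$. In the setting of [3], $f^*=0$.

For $0\le j<|u|$, let $T_{u,j}=D_uWD_{u-1}\cdots WD_{u-j}$. The Jacobian of $Bh_u$ is the linear map
$$J_u(W)[X]=\sum_{j=0}^{|u|-2}BT_{u,j}\,X\,h_{u-j-1}$$
on matrices with the Frobenius norm. Let $J_i$ and $J$ stack these maps in the same way as $r_i$ and $r$. Then $\nabla f=J^*r$. If $f^*=0$, then also $\nabla f_i=J_i^*r_i$. Moreover,
$$r(W')-r(W)=\int_0^1J(W+t(W'-W))[W'-W]\,dt. \tag{2.1}$$
Indeed, every pre-activation is continuous and piecewise polynomial in $t$. On a piece where it vanishes identically, its derivative vanishes too, so the value of its gate does not matter.

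# 3 Our Results

For the upper bounds we assume
$$m\ge C\,n^4L^{25}d\,\delta_*^{-4}\,\iota^{11}\qquad\text{and}\qquad\eta=\frac d{nL^3m}. \tag{3.1}$$

**Theorem 1** (GD). *Under Assumption 2.1 and (3.1), with probability at least $1-\zeta$, the iterates $W_{t+1}=W_t-\eta\nabla f(W_t)$ satisfy*
$$f(W_t)-f^*\le(1-c/\kappa)^t\,(f(W_0)-f^*)\qquad\text{for all }t\ge0,$$
*and $f(W_0)\le CnL^2\log(nL/\zeta)$.*

**Theorem 2** (SGD). *Assume in addition that $f^*=0$. Fix $b\in[n]$, and let $W_{t+1}=W_t-\eta\frac nb\sum_{i\in S_t}\nabla f_i(W_t)$ for independent uniform $b$-subsets $S_t\subseteq[n]$. With probability at least $1-2\zeta$, for every $\varepsilon\in(0,1]$,*
$$f(W_t)\le\varepsilon\qquad\text{for all }t\ge C\kappa\log\frac{nL}{\delta\varepsilon\zeta}.$$

**Theorem 3** (lower bound). *For all $n,L\ge2$, $d\ge1$ and $\delta\le1/2$, there is a data set with $\delta$-separated first tokens and $d_x=O(\log n)$ with the following property. Let $\varepsilon\le10^{-10}$ and $\Gamma\ge1$, and let $m$ be sufficiently large. With probability at least $0.9$ over the initialization, for every constant step size $0<\eta\le\Gamma/m$ and every batch size $b\in[n]$,*
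$$\mathbb E_{S_0,S_1,\dots}\,f(W_t)>\varepsilon\qquad\text{for all }t\le c\,\frac{nL^3\sqrt{\log n}}\delta\log\frac1\varepsilon .$$
*For runs of GD ($b=n$) whose loss stays below $\Gamma$, width $m\ge\mathrm{poly}(n,L,d,\delta^{-1},\varepsilon^{-1},\Gamma)$ suffices.*

**Main Technical Theorems.** Let $q_u\in[1,L]$ be the sum of the squared norms of the tokens of $u$. Set $H_{uv}=0$ if $u$ or $v$ is empty, and otherwise
$$\rho_{uv}=\frac{H_{u-1,v-1}+\langle x_u,x_v\rangle}{\sqrt{q_uq_v}},\qquad H_{uv}=\sqrt{q_uq_v}\,\psi_1(\rho_{uv}).$$
Induction on the length and the Schur product theorem show that $\rho$ and $H$ are positive semidefinite, with $\rho_{uu}=1$ and $H_{uu}=q_u$. Put $\theta_{uv}=\arccos\rho_{uv}$. The limiting tangent kernel on $\mathcal U$ is $K=\sum_{j\ge0}K^{(j)}$, where
$$K^{(j)}_{uv}=\mathbf 1_{|u|,|v|\ge j+2}\;H_{u-j-1,v-j-1}\prod_{a=0}^j\psi_0(\rho_{u-a,v-a}).$$

**Theorem 4** (spectrum).

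*(a) Under Assumption 2.1, $\lambda_{\min}(K)\ge\lambda:=c\,\delta_*/\sqrt{\log(nL)}$.*

*(b) For $n,L\ge2$ and $\delta\le1/2$, there are inputs with $\delta$-separated first tokens and $d_x=O(\log n)$ such that*
$$\lambda_{\min}(K)\le\min\big(\tfrac34,\ C\delta/\sqrt{\log n}\big),\qquad\lambda_{\max}(K)\ge\max\big(\tfrac54,\ cnL^3\big).$$

**Theorem 5** (finite width). *Suppose Assumption 2.1 holds, and let $s$ be an integer with*
$$C\big(L\sqrt{nm\iota}+d\big)\le s\le\frac{cm}{L^2\iota}. \tag{3.2}$$
*With probability at least $1-\zeta$, we have $f(W_0)\le CnL^2\log(nL/\zeta)$ and:*

*(a) $\big\|\frac{2d}m[J_u(W_0)J_v(W_0)^*]_{u,v\in\mathcal U}-K\otimes I_d\big\|\le Cn^{3/2}L^{10}\delta^{-1}\sqrt{d\iota/m}$.*

*(b) If $\|W-W_0\|\le R:=c\,(s/m)^{3/2}L^{-5/2}$, then $\|J_u(W)-J_u(W_0)\|\le CL^{5/2}\sqrt{s\iota/d}$ for all $u\in\mathcal U$.*

**Open Questions.** We do not claim that the width (3.1) is optimal. Theorem 3 does not cover momentum, step-size schedules, or steps much larger than $1/m$, and for SGD it concerns the expected loss. For shared prefixes with $\delta>L^{-1/4}$, we do not know whether $\delta_*$ can be replaced by $\delta$.

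## 3.1 Conclusion

Up to logarithms, the worst-case time constant for training a wide ReLU RNN is $nL^3/\delta$. The factor $nL^3$ comes from late time steps, where the gradients of all outputs can align. The factor $1/\delta$ comes from the early steps at which similar sequences must be told apart.

# 4 Proof Sketch and Appendix Roadmap

The proof in [3] lower-bounds the gradient using the single largest residual. We instead control the whole spectrum of the Jacobian.

**Weight sharing.** The forward pass evaluates $W_0$ on few vectors, and on their span $W_0$ behaves like a tall Gaussian matrix (Appendix A). This controls the initialization (Appendix B) and its perturbations (Appendix C). The tangent kernel also involves $W_0^\top$. We avoid the transpose by writing each kernel entry in terms of traces, which we estimate with a random vector sent *forward* through the network (Appendix E).

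**The spectrum.** One ReLU step increases the inverse sine of the angle between two states by at most $2$. So each prefix keeps a known angle from all others, which gives a diagonal lower bound on $\psi_0(\rho)$. The bound is weaker for long prefixes, but these appear in more terms $K^{(j)}$ (Appendix D).

**The algorithms.** Appendix F derives three deterministic properties of the objective. Appendices G, H and I prove Theorems 1, 2 and 3.

# Appendix

## A Preliminaries on Probability Theory

We use three standard facts (see [15]).

- A $p\times k$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt k+\sqrt{2t}$ with probability at least $1-e^{-t}$.
- (Hanson–Wright.) Let $X\in\mathbb R^{m\times m}$ be fixed, let $w,w'$ be independent standard Gaussian vectors, and let $1\le t\le m$. With probability at least $1-4e^{-t}$, both $|w^\top Xw-\mathrm{tr}X|$ and $|w^\top Xw'|$ are at most $C\|X\|\sqrt{mt}$.
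- For a class of sets of VC dimension $k$, the empirical frequencies from $m$ samples are uniformly within $C\sqrt{(k+t)/m}$ of their means, with probability at least $1-e^{-t}$.

**Lemma A.1** (adaptive queries). *Let $M\in\mathbb R^{m\times m'}$, $m'\ge m$, have i.i.d. $\mathcal N(0,2/m)$ entries. Let $z_1,\dots,z_k$ be queries, with $z_j$ a measurable function of $Mz_1,\dots,Mz_{j-1}$. Let $s\in[m]$ and $t\ge1$, and suppose $\omega:=C\sqrt{(k\log m+t)/m}\le1/2$. Write $D(y)=\mathrm{diag}(\mathbf 1_{My\ge0})$.*

*With probability at least $1-e^{-t}$, the following hold for all $a,b$ and all unit $y,y'$ in the span of the queries, where $\cos\theta=\langle y,y'\rangle$.*

*(a) $\|D(y)Ma\|^2=(1\pm\omega)\|a\|^2$.*

*(b) $\langle D(y)Ma,\phi(My')\rangle=\psi_0(\cos\theta)\langle a,y'\rangle+\frac{\sin\theta}\pi\langle a,y\rangle\pm\omega\|a\|$. For $a=y$, this is $\psi_1(\cos\theta)\pm\omega$.*

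*(c) $\langle D(y)Ma,D(y')Mb\rangle=\psi_0(\cos\theta)\langle a,b\rangle\pm\big(|\langle a,y\rangle|+|\langle a,y'\rangle|+\omega\|a\|\big)\|b\|$.*

*(d) For every $\tau>0$, at most $(\tau+\omega)m$ coordinates of $My$ have absolute value at most $\tau/\sqrt m$.*

*(e) $\|\Pi Ma\|\le C\sqrt{(k+s\log m+t)/m}\,\|a\|$ for every projection $\Pi$ onto at most $s$ coordinates.*

*Proof.* Apply Gram–Schmidt to the queries, inserting an arbitrary new orthonormal direction whenever a query depends linearly on earlier ones. This gives $U=[e_1,\dots,e_k]$, where $e_j$ is a function of $Me_1,\dots,Me_{j-1}$. By induction, conditionally on these answers, $M$ is still i.i.d. Gaussian on the orthogonal complement of $e_1,\dots,e_{j-1}$. Hence $MU$ has i.i.d. $\mathcal N(0,2/m)$ entries. It therefore suffices to prove the claims uniformly over $\mathbb R^k$, for a matrix with rows $\sqrt{2/m}\,w_j$, where the $w_j\sim\mathcal N(0,I_k)$ are independent.

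For unit $y,y',a,b$, let $F(w)=\mathbf 1_{\langle w,y\rangle\ge0}\mathbf 1_{\langle w,y'\rangle\ge0}\langle w,a\rangle\langle w,b\rangle$. Integrating over a planar wedge of angle $\pi-\theta$ gives, as in [9],
$$2\,\mathbb EF=\psi_0(\cos\theta)\langle a,b\rangle+\tfrac{\sin\theta}\pi\langle a,Sb\rangle. \tag{A.1}$$
Here $S$ is the reflection of $\mathrm{span}(y,y')$ that swaps $y$ and $y'$, extended by zero.

Cover the parameters by $(3m^3)^{4k}$ cells, in each of which the four vectors are within $m^{-3}$ of a center $(y_0,y_0',a_0,b_0)$. Let $F^+$ and $F^-$ be the supremum and infimum of $F$ over a cell. Both are bounded in absolute value by
$$(|\langle w,a_0\rangle|+m^{-3}\|w\|)(|\langle w,b_0\rangle|+m^{-3}\|w\|),$$
so they have subexponential norm $O(1)$.

The indicators are constant on the cell unless $|\langle w,y_0\rangle|$ or $|\langle w,y_0'\rangle|$ is at most $m^{-3}\|w\|$. This has probability at most $Cm^{-3}\sqrt k$, so Cauchy–Schwarz gives $\mathbb E(F^+-F^-)\le C/m$. By Bernstein's inequality for $F^\pm$ and a union bound over cells, $\frac2m\sum_jF(w_j)$ is uniformly within $\omega$ of (A.1).

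Parts (a) and (b) follow at once. For (c), the basis dual to $y,y'$ consists of vectors of norm $1/\sin\theta$. Hence $\sin\theta\,\|Sa\|\le|\langle a,y\rangle|+|\langle a,y'\rangle|$. Part (d) is the VC bound for slabs, which have VC dimension $O(k)$. Part (e) is the Gaussian norm bound, with a union bound over at most $m^s$ sets of rows. ∎

## B Basic Properties at Random Initialization

In Appendices B, C and E we assume (3.2), and all quantities are evaluated at $W_0$ unless stated otherwise. We intersect polynomially many (in $m$) events, each failing with probability at most $e^{-C\iota}$. Their total failure probability is below $\zeta/2$.

Let $\xi\sim\mathcal N(0,\frac2mI_m)$ be an independent auxiliary vector, and let $M=[W_0,A,\xi]$. Define
$$z_u=(h_{u-1},x_u,0),\qquad a_{u,0}=(0,0,1),\qquad a_{u,j}=(T_{u-1,j-1}\xi,0,0)\quad(1\le j<|u|).$$
Then $g_u=Mz_u$ and $T_{u,j}\xi=D_uMa_{u,j}$. Ordered by $|u|$, these are at most $2nL^2$ adaptive queries. So Lemma A.1 holds on their span with error
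$$\omega_0=CL\sqrt{n\iota/m}\le\frac s{4m}\le\frac c{L^2}.$$

**Lemma B.1** (forward propagation). *Both $\|z_u\|^2$ and $\|h_u\|^2$ equal $(1\pm CL\omega_0)q_u$. With $y_u=z_u/\|z_u\|$,*
$$\langle y_u,y_v\rangle=\rho_{uv}\pm CL^2\omega_0,\qquad\langle h_u,h_v\rangle=H_{uv}\pm CL^3\omega_0 .$$

*Proof.* We have $\|z_u\|^2=\|h_{u-1}\|^2+\|x_u\|^2$, and $\|h_u\|^2=(1\pm\omega_0)\|z_u\|^2$ by Lemma A.1(a). This gives the norms. Lemma A.1(b) then gives
$$\langle h_u,h_v\rangle=\sqrt{q_uq_v}\,\big(\psi_1(\langle y_u,y_v\rangle)\pm CL\omega_0\big).$$
Since $\psi_1$ is 1-Lipschitz and $q_{u-1}\le q_u$, the error $|\langle y_u,y_v\rangle-\rho_{uv}|$ exceeds that of the pair $(u-1,v-1)$ by at most $CL\omega_0$. Sum over at most $L$ steps. ∎

Given $h_u$, the variable $d\|Bh_u\|^2/\|h_u\|^2$ is $\chi^2_d$. Hence $f(W_0)\le CnL^2\log(nL/\zeta)$ with probability at least $1-\zeta/2$.

A *path product* is a matrix $P=D_uW_0D_{u-1}W_0\cdots D_{u-j+1}W_0$ with $0\le j\le|u|$, where $j=0$ gives the identity. Put $\mu=\sqrt{s\iota/m}\le c/L$.

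**Lemma B.2** (intermediate layers). *We have $\|W_0\|\le C$ and $\|B\|\le C\sqrt{m/d}$. For all path products $P$ and all projections $\Pi,\Pi'$ onto at most $s$ coordinates,*
$$\|P\|\le CL,\qquad\|P\Pi\|\le C,\qquad\|\Pi W_0P\|\le C,$$
$$\|\Pi W_0P\Pi'\|\le C\mu,\qquad\|BP\Pi\|\le C\mu\sqrt{m/d}.$$

*Proof.* The bounds on $W_0$ and $B$ are standard. Fix $P$, a unit vector $a$, and $1\le t\le c_1m/L^2$ for a small constant $c_1$. Apply Lemma A.1 to the queries $z_u$, followed by $a$ and the successive partial products up to $Pa$, padded with zeros. There are at most $3nL\le3s$ queries, so $\omega\le1/L$. By parts (a) and (e), with probability at least $1-e^{-t}$,
$$\|Pa\|\le2,\qquad\|\Pi W_0Pa\|\le C\sqrt{(s\log m+t)/m}\quad\text{for all }\Pi .$$
Now fix a set $I$ of at most $t/4$ coordinates. Take a union bound over a $\frac12$-net of the unit sphere of $\mathbb R^I$, of size $5^{|I|}$. With probability at least $1-e^{-t/2}$,
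$$\|P\Pi_I\|\le4,\qquad\|\Pi W_0P\Pi_I\|\le C\sqrt{(s\log m+t)/m}\quad\text{for all }\Pi . \tag{B.1}$$

First take $t=Cs\iota$ and a union bound over all $I$ of size $s$. This bounds $\|P\Pi\|$ and $\|\Pi W_0P\Pi'\|$.

Next take $t=c_1m/L^2$, so that the second bound in (B.1) is $C/L$. Partition $[m]$ into $O(L^2)$ sets $I$, and use $\|X\|^2\le\sum_I\|X\Pi_I\|^2$. This bounds $\|P\|$ and $\|\Pi W_0P\|$.

Finally, the range of $P\Pi$ has dimension at most $s$ and is independent of $B$. As $d\le s$, the norm of $B$ on this range is at most $C\sqrt{s\iota/d}$ with probability at least $1-e^{-Cs\iota}$. Take a union bound over $P$ and $\Pi$. ∎

## C Stability After Adversarial Perturbation (Theorem 5(b))

Let $W=W_0+\Delta$ with $\|\Delta\|\le R$. Note that $L^2R\le c\mu$.

**Lemma C.1.** *Let $\widetilde T=\widetilde D_uW\widetilde D_{u-1}\cdots W\widetilde D_{u-j}$. Suppose each $\widetilde D_v$ is diagonal with entries in $[0,1]$, and differs from $D_v$ in at most $s$ entries. Then*
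$$\|\widetilde T\|\le CL,\qquad\|B(\widetilde T-T_{u,j})\|\le CL\mu\sqrt{m/d}.$$

*Proof.* Let $\bar T$ be the same product with $W_0$ in place of $W$. Write $\widetilde D_v=D_v+\Pi_vE_v\Pi_v$ with $\|E_v\|\le1$, and expand. There are at most $L^p$ terms with $p\ge1$ factors $E_v$. Cut such a term at these factors. The left piece has the form $P\Pi$, the $p-1$ middle pieces have the form $\Pi W_0P\Pi'$, and the right piece is $\Pi$ or $\Pi W_0PD_{u-j}$.

By Lemma B.2 the term has norm at most $C(C\mu)^{p-1}$. After multiplication by $B$, its norm is at most $C\mu\sqrt{m/d}\,(C\mu)^{p-1}$. Since $CL\mu\le1/2$, summing gives
$$\|\bar T\|\le CL,\qquad\|B(\bar T-T_{u,j})\|\le CL\mu\sqrt{m/d}.$$

Now expand $\widetilde T$ in $\Delta$. The pieces between the factors $\Delta$ have the form $\bar T$, so
$$\|\widetilde T-\bar T\|\le\sum_{p\ge1}L^pR^p(CL)^{p+1}\le CL^3R\le CL\mu .$$
Together with the bound on $\|B\|$, this proves both claims. ∎

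**Lemma C.2.** *For every $u$, the matrices $D_u(W)$ and $D_u$ differ in at most $s$ entries, and $\|h_u(W)-h_u\|\le CL^{5/2}R$.*

*Proof.* We can write $\phi(g_v(W))-\phi(g_v)=\widetilde D_v(g_v(W)-g_v)$. Here $\widetilde D_v$ is diagonal with entries in $[0,1]$, and agrees with $D_v$ at every gate that has not flipped. Unrolling the recursion gives
$$h_u(W)-h_u=\sum_{j=0}^{|u|-2}\widetilde D_uW\cdots W\widetilde D_{u-j}\,\Delta\,h_{u-j-1}.$$
By Lemmas B.1 and C.1, the first claim for $u$ and all its prefixes implies the second claim for $u$, with a constant independent of $u$.

We prove the first claim by induction on $|u|$. The second claim for $u-1$ gives $\|g_u(W)-g_u\|\le CL^{5/2}R$. Let $\tau=s/(8m)$. Since $\|z_u\|\ge1/2$, Lemma A.1(d) shows that at most $(2\tau+\omega_0)m\le s/2$ coordinates of $g_u$ have absolute value at most $\tau/\sqrt m$. Any other coordinate must move by more than $\tau/\sqrt m$ to flip. There are at most $CmL^5R^2/\tau^2\le s/2$ such coordinates, by the choice of $R$. ∎

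*Proof of Theorem 5(b).* Apply Lemma C.1 with $\widetilde D_v=D_v(W)$. Each of the at most $L$ terms of $J_u$ changes in norm by at most
$$\|B(T_{u,j}(W)-T_{u,j})\|\,\|h_{u-j-1}(W)\|+\|BT_{u,j}\|\,\|h_{u-j-1}(W)-h_{u-j-1}\|.$$
This is at most $C\sqrt{m/d}\,(L^{3/2}\mu+L^{7/2}R)\le CL^{3/2}\sqrt{s\iota/d}$. ∎

## D Spectrum of the Limiting Kernel (Theorem 4)

### D.1 Forward Separateness

Define $\theta'\in[0,\pi/2]$ by $\cos\theta'=\psi_1(\cos\theta)$. Then
$$\cos\theta'-\cos\theta=\frac1\pi\int_0^\theta t\sin t\,dt\in\Big[c\,\theta^3,\ \frac{\theta^3}{3\pi}\Big]. \tag{D.1}$$
We claim that
$$\frac1{\sin\theta'}\le\frac1{\sin\theta}+2\qquad\text{and}\qquad\frac1{\theta'}\ge\frac1\theta+c. \tag{D.2}$$

For $\theta\le\pi/2$ we have $\theta\le\frac\pi2\sin\theta$, so (D.1) gives
$$\sin^2\theta'\ge\sin^2\theta-\tfrac{2\theta^3}{3\pi}\ge\sin^2\theta\,\big(1-\tfrac{\pi^2}{12}\sin\theta\big).$$
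By convexity, $(1-\frac{\pi^2}{12}x)^{-1/2}\le1+2x$ on $[0,1]$, which gives the first inequality. For $\theta>\pi/2$ it follows from $\cos\theta'\le1/\pi$. The second inequality follows from $c\theta^3\le\cos\theta'-\cos\theta\le\theta(\theta-\theta')$.

**Lemma D.1.** *For distinct nonempty prefixes $u,v$,*
$$\sin\theta_{uv}\ge\sigma_u:=\frac1{2\sqrt{q_u}\,(\delta^{-1}+|u|)}.$$

*Proof.* Choose vectors $\bar h_u$ with Gram matrix $H$, and let $\bar z_u=(\bar h_{u-1},x_u)$. Put
$$e_{uv}=\mathrm{dist}(\bar z_u,\mathbb R\bar z_v)=\sqrt{q_u}\sin\theta_{uv}.$$
We first show that $e_{uv}\ge\delta/\sqrt2$ in three base cases.

- *Both lengths are one.* The normalization gives $\rho_{uv}\ge0$, so $\sin^2\theta_{uv}\ge1-\rho_{uv}\ge\delta^2/2$.
- *$u-1=v-1\ne\emptyset$.* For every real $t$, since $\|x_v\|\le1$,
$$\|\bar z_u-t\bar z_v\|^2\ge(1-t)^2+\|x_u-tx_v\|^2\ge\tfrac12\|x_u-x_v\|^2\ge\delta^2/2 .$$
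- *Exactly one length is one.* The two vectors are $(0,x)$ and $(\bar h,x')$ with $\|\bar h\|\ge1\ge\|x'\|$. So $\sin\theta_{uv}\ge1/\sqrt2$.

In every other case $e_{uv}\ge\mathrm{dist}(\bar h_{u-1},\mathbb R\bar h_{v-1})=\sqrt{q_{u-1}}\sin\theta'_{u-1,v-1}$. By (D.2), $1/e_{uv}\le1/e_{u-1,v-1}+2$. Removing last tokens from both prefixes reaches a base case in fewer than $|u|$ steps. Hence $1/e_{uv}\le\sqrt2/\delta+2|u|$. ∎

### D.2 The Least Eigenvalue

**Lemma D.2.** *$[\psi_0(\rho_{uv})]_{u,v\in\mathcal U}\succeq\mathrm{diag}(p_u)$, where $p_u=c\,\sigma_u/\sqrt{\log(nL)}$.*

*Proof.* Let $G=C_1nL^{5/2}$, $k_u=\lceil2\sigma_u^{-2}\log G\rceil$ and $k_*=\min_uk_u$. If $k\ge k_u$, then Lemma D.1 gives $|\rho_{uv}|^k\le1/G$ for all $v\ne u$.

In the matrix $\rho^{\circ k}$, delete the off-diagonal entries in every row and column $u$ with $k\ge k_u$. This changes it by at most $nL/G$ in norm, and leaves an identity block and a positive semidefinite block. Thus
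$$\rho^{\circ k}\succeq\mathrm{diag}(\mathbf 1_{k\ge k_u})-\tfrac{nL}G\,\mathbf 1_{k\ge k_*}\,I .$$
Summing against the coefficients of $\psi_0$ gives
$$[\psi_0(\rho_{uv})]\succeq\mathrm{diag}(\mathrm{tail}(k_u))-\tfrac{nL}G\,\mathrm{tail}(k_*)\,I .$$
We have $\mathrm{tail}(k_u)=\Theta(\sigma_u/\sqrt{\log G})$, and the $\sigma_u$ are within a factor $L^{3/2}$ of each other. For large $C_1$, the second term is therefore at most half of the first. ∎

*Proof of Theorem 4(a).* By the Schur product theorem, $X\succeq\mathrm{diag}(p_u)$ and $Y\succeq0$ imply $X\circ Y\succeq\mathrm{diag}(p_uY_{uu})$. On the index set $\{u:|u|\ge j+2\}$, every factor of $K^{(j)}$ is positive semidefinite.

*Distinct first tokens.* Here $u\mapsto u-j$ is injective on this index set. So Lemma D.2 applies to the factor $a=j$, and gives
$$K^{(j)}\succeq\mathrm{diag}(\mathbf 1_{|u|\ge j+2}\;p_{u-j}\,q_{u-j-1}).$$
Sum over $j$, and for each $u$ keep the term $j=|u|-2$. Prefixes $v$ of length two have $\sigma_v\ge c\delta$, which proves the claim.

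*General case.* Applying Lemma D.2 to the factor $a=0$ gives $K\succeq\mathrm{diag}(p_uQ_u)$, where
$$Q_u=K_{uu}=\sum_{j=1}^{|u|-1}q_{u-j}\ge|u|/2 .$$
Since $q_v^2-q_{v-1}^2\le3q_{v-1}$ for $|v|\ge2$, telescoping gives $q_u^2\le1+3Q_u\le4Q_u$. Therefore
$$\sigma_uQ_u\ge c\,Q_u^{3/4}\min(\delta,1/|u|)\ge c\min(\delta,L^{-1/4}).\qquad∎$$

### D.3 A Badly Conditioned Instance

*Proof of Theorem 4(b).* By a standard packing bound, there are unit vectors $w_1,\dots,w_n\in\mathbb R^k$ at pairwise distance at least one, with $k\le C\log n$. Let
$$x_{i,1}=\big(\delta w_i,\ \sqrt{1/2-\delta^2},\ 1/\sqrt2\big).$$
Let $x_{i,\ell}$ be a fixed unit vector for $3\le\ell\le L/4$, and let all other tokens be zero.

*Least eigenvalue.* The block of $K$ on prefixes of length two is $[\Phi(\langle w_i,w_j\rangle)]$, where
$$\Phi(t)=\varphi(t)\,\psi_0(\varphi(t)),\qquad\varphi(t)=\psi_1(1-\delta^2+\delta^2t).$$
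Since $\psi_1(\rho)\ge\rho$, this block has unit diagonal and all entries at least $1/4$. Hence $\lambda_{\min}(K)\le3/4$ and $\lambda_{\max}(K)\ge1+(n-1)/4$.

We can write $\Phi(t)=\sum_jb_jt^j$ with $b_j\ge0$ and $\sum_jb_j=1$. From $1-\psi_0(\rho)\le\sqrt{(1-\rho)/2}$ we get $1-\Phi(t)\le2\delta\sqrt{1-t}$ on $[0,1]$. Taking $t=1-1/p$ gives
$$\sum_{j\ge p}b_j\le4\delta/\sqrt p .$$
Let $p=\max(1,\lfloor c\log n\rfloor)$. For small $c$, the terms of degree below $p$ contribute a matrix of rank at most $\binom{k+p-1}{p-1}\le n/2$. The other terms contribute a positive semidefinite matrix of trace at most $4n\delta/\sqrt p$. So some unit vector in the kernel of the first matrix has quadratic form at most $8\delta/\sqrt p\le C\delta/\sqrt{\log n}$.

*Largest eigenvalue.* For $L<16$, the bound $1+(n-1)/4$ suffices. Let $L\ge16$. Prefixes of length above $L/4$ have $q_u\ge L/8$, and any two of them satisfy $\theta_{uv}=\theta'_{u-1,v-1}\le\pi/2$. Hence $H_{uv}\ge L/(8\pi)$ for such pairs. By (D.2), if $|u|,|v|\ge L/2$, then $\theta_{uv}\le C/L$, and so $\psi_0(\rho_{uv})\ge e^{-C/L}$.

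It follows that $K^{(j)}_{uv}\ge cL$ whenever $|u|,|v|\ge3L/4$ and $j\le L/4$. All entries of every $K^{(j)}$ are nonnegative. So $K_{uv}\ge cL^2$ on a principal block of size at least $nL/4$, and $\lambda_{\max}(K)\ge cnL^3$. ∎

## E The Kernel at Random Initialization (Theorem 5(a))

**Lemma E.1.** *For $u,v\in\mathcal U$, $j\le|u|-2$ and $j'\le|v|-2$,*
$$\langle T_{u,j}\xi,T_{v,j'}\xi\rangle=\mathbf 1_{j=j'}\prod_{a=0}^j\psi_0(\rho_{u-a,v-a})\pm CL^{9/2}\omega_0/\delta .$$

*Proof.* Lemma A.1(a) gives $\|a_{u,j}\|\le2$. We first show that these vectors are almost orthogonal to the forward states. Let
$$o_j=\max_u|\langle a_{u,j},y_u\rangle|,\qquad o'_j=\max_{u,v}|\langle a_{u,j},y_v\rangle|,$$
so that $o_0=o_0'=0$. The product $\langle a_{u,j+1},y_v\rangle$ is zero if $|v|=1$. Otherwise it equals
$$\frac{\|z_{v-1}\|}{\|z_v\|}\,\big\langle D_{u-1}Ma_{u-1,j},\ \phi(My_{v-1})\big\rangle,$$
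and the ratio is at most $1+\omega_0$. Apply Lemma A.1(b), noting that $\theta=0$ when $u=v$. We get
$$o_{j+1}\le(1+\omega_0)(o_j+2\omega_0),\qquad o'_{j+1}\le(1+\omega_0)(o'_j+o_j+2\omega_0).$$
Hence $o_j\le CL\omega_0$ and $o'_j\le CL^2\omega_0$. Lemma A.1(c) now gives
$$\langle T_{u,j}\xi,T_{v,j'}\xi\rangle=\psi_0(\langle y_u,y_v\rangle)\,\langle a_{u,j},a_{v,j'}\rangle\pm CL^2\omega_0 . \tag{E.1}$$

Next we replace $\langle y_u,y_v\rangle$ by $\rho_{uv}$. If $u=v$, they are equal. Otherwise $\sin\theta_{uv}\ge\delta/(4L^{3/2})$ by Lemma D.1. Concavity of the sine on $[0,\pi]$ gives $|\cos\hat\theta-\cos\theta|\ge\frac12|\hat\theta-\theta|\sin\theta$. So, by Lemma B.1, the replacement costs at most $CL^{7/2}\omega_0/\delta$.

Finally, $\langle a_{u,j},a_{v,j'}\rangle$ equals $1$ if $j=j'=0$, and $0$ if exactly one of $j,j'$ is zero. Otherwise it equals $\langle T_{u-1,j-1}\xi,T_{v-1,j'-1}\xi\rangle$. Iterate (E.1) at most $L$ times, using $0\le\psi_0\le1$. ∎

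*Proof of Theorem 5(a).* We have
$$J_uJ_v^*=\sum_{j,j'}\langle h_{u-j-1},h_{v-j'-1}\rangle\;BT_{u,j}T_{v,j'}^\top B^\top .$$
The matrices $T_{u,j}$ have norm at most $CL$ and are independent of $B$ and $\xi$. Let $X=T_{u,j}T_{v,j'}^\top$. By Hanson–Wright,
$$\langle T_{u,j}\xi,T_{v,j'}\xi\rangle=\tfrac2m\mathrm{tr}X\pm CL^2\sqrt{\iota/m}.$$
For unit $e,e'\in\mathbb R^d$, split $B^\top e'$ into $\langle e,e'\rangle B^\top e$ and an independent part. Hanson–Wright with $t=C(d+\iota)$, and a union bound over a $\frac14$-net of pairs $e,e'$, give
$$\big\|\tfrac{2d}mBXB^\top-\tfrac2m\mathrm{tr}(X)\,I_d\big\|\le CL^2\sqrt{d\iota/m}.$$

The sum has at most $L^2$ terms, with weights at most $2L$. By Lemmas B.1 and E.1,
$$\big\|\tfrac{2d}mJ_uJ_v^*-K_{uv}I_d\big\|\le CL^{15/2}\omega_0/\delta+CL^5\sqrt{d\iota/m}.$$
Multiplying by $|\mathcal U|\le nL$ bounds the norm of the block matrix. ∎

## F Gradient Bounds and Semi-Smoothness

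We may assume $\lambda\le1/2$. Put
$$\alpha=\frac{\lambda m}{16d},\qquad\beta=\frac{L^3m}{2d},\qquad\nu=\frac1{9\sqrt\iota}.$$
Then $\eta n\beta=1/2$ and $\eta\alpha=c/\kappa\le1$.

**Lemma F.1.** *Under (3.1), with probability at least $1-\zeta$, there is $R\ge120\,\iota\,\|r(W_0)\|/\sqrt\alpha$ such that the following hold for all $i$ and all $W,W'$ in $\mathcal B=\{W:\|W-W_0\|_F\le R\}$.*

*(P1) $\|J_i(W)\|^2\le\beta$. In particular, $r$ is $\sqrt{n\beta}$-Lipschitz on $\mathcal B$.*

*(P2) $\|\nabla f(W)\|_F^2\ge\alpha\|r(W)\|^2$.*

*(P3) $\|r_i(W')-r_i(W)-J_i(W)[W'-W]\|\le\nu\sqrt{\alpha/n}\,\|W'-W\|_F$.*

*Proof.* Since $\lambda\ge c\delta_*/\sqrt\iota$, condition (3.1) gives
$$m\ge Cn^4L^{25}d\,\iota^9/\lambda^4 . \tag{F.1}$$
Apply Theorem 5 with $s=\lfloor c\lambda m/(nL^6\iota^2)\rfloor$, which satisfies (3.2) by (F.1). Its radius obeys $R^2\ge c\lambda^3/(n^3L^{23}\iota^6)$, while $\iota^2\|r(W_0)\|^2/\alpha\le CnL^2d\iota^3/(\lambda m)$. So (F.1) gives the bound on $R$. It also makes the error in Theorem 5(a) at most $\lambda/2$.

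Theorem 5(b) gives, on $\mathcal B$,
$$\|J_i(W)-J_i(W_0)\|\le CL^3\sqrt{s\iota/d}\le\tfrac\nu2\sqrt{\alpha/n}. \tag{F.2}$$
Together with (2.1), this proves (P3).

The block of $K$ belonging to one sequence has trace at most $\sum_{\ell\le L}\binom\ell2\le L^3/6$. Hence $\|J_i(W_0)\|^2\le\frac m{2d}(\frac{L^3}6+\frac\lambda2)\le\beta/4$, and (F.2) gives (P1).

For (P2), let $n_u\ge1$ be the number of sequences with prefix $u$, and let $r_u$ be their common residual at $W$. By Theorems 4(a) and 5(a),
$$\|J(W_0)^*r\|_F^2=\Big\|\sum_un_uJ_u(W_0)^*r_u\Big\|_F^2\ge\frac{\lambda m}{4d}\sum_un_u^2\|r_u\|^2\ge4\alpha\|r\|^2 .$$
Since $\|J(W)-J(W_0)\|\le\sqrt\alpha$ by (F.2), (P2) follows. ∎

## G Convergence Rate of Gradient Descent (Theorem 1)

**Lemma G.1.** *Suppose $\|W-W_0\|_F+2\|r(W)\|/\sqrt\alpha\le R$. Then GD started at $W$ stays in $\mathcal B$, and each step multiplies $\|r\|^2$ by at most $1-\eta\alpha$. The iterates converge to a zero of $r$ within distance $2\|r(W)\|/\sqrt\alpha$ of $W$.*

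*Proof.* Let $G=\nabla f(W)$, $W^+=W-\eta G$, $r=r(W)$ and $r^+=r(W^+)$. We may assume $r\neq0$. By (P1), $\eta\|G\|_F\le\|r\|/\sqrt\alpha$, so $W^+\in\mathcal B$.

Expand $\|r^+\|^2=\|r\|^2+2\langle r,r^+-r\rangle+\|r^+-r\|^2$. By (P3) and (P1), and then (P2),
$$\|r^+\|^2\le\|r\|^2-2\eta\|G\|_F^2+2\eta\nu\sqrt\alpha\,\|r\|\|G\|_F+\eta^2n\beta\|G\|_F^2\le\|r\|^2-\eta\|G\|_F^2 .$$
With (P2), this gives the contraction. It also gives
$$\|r^+\|\le\|r\|-\frac{\eta\|G\|_F^2}{2\|r\|}\le\|r\|-\frac{\sqrt\alpha}2\|W^+-W\|_F .$$
So $W^+$ satisfies the hypothesis again, and the whole path has length at most $2\|r(W)\|/\sqrt\alpha$. ∎

Theorem 1 is the case $W=W_0$, together with the bound on $f(W_0)$ in Theorem 5. ∎

## H Convergence Rate of Stochastic Gradient Descent (Theorem 2)

Let $\mathcal Z$ be the compact set of zeros of $r$ in $\mathcal B$, and let $\mathrm{dist}(W)$ be the Frobenius distance from $W$ to $\mathcal Z$. Lemma G.1 gives $\mathrm{dist}(W_0)\le2\|r(W_0)\|/\sqrt\alpha\le R/(60\iota)$. More generally,
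$$\mathrm{dist}(W)\le2\|r(W)\|/\sqrt\alpha\qquad\text{whenever }\|W-W_0\|_F\le R/4. \tag{H.1}$$
If the right side is at most $R/2$, this is Lemma G.1. Otherwise it follows from $\mathrm{dist}(W)\le R/4+\mathrm{dist}(W_0)$.

**One step.** Let $W_t\in\mathcal B$, $Z\in\mathcal Z$ and $X=W_t-Z$. By (P3), at the point $W_t$,
$$\langle r_i,J_i[X]\rangle\ge\|r_i\|^2-\nu\sqrt{\alpha/n}\,\|r_i\|\|X\|_F\ge\tfrac34\|r_i\|^2-\tfrac{\nu^2\alpha}n\|X\|_F^2 .$$
By (P1) and convexity, the squared length of the step is at most $\eta^2n^2\beta\cdot\frac1b\sum_{i\in S_t}\|r_i\|^2$. Since $\eta n\beta=1/2$, every batch satisfies
$$\|W_{t+1}-Z\|_F^2\le(1+2\nu^2\eta\alpha)\|W_t-Z\|_F^2-\frac{\eta n}b\sum_{i\in S_t}\|r_i\|^2. \tag{H.2}$$
Take $Z$ nearest to $W_t$ and average over $S_t$. If $\|W_t-W_0\|_F\le R/4$, then (H.1) gives
$$\mathbb E_{S_t}\,\mathrm{dist}(W_{t+1})^2\le(1-\eta\alpha/8)\,\mathrm{dist}(W_t)^2. \tag{H.3}$$

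**One epoch.** Divide time into epochs of $\tau=\lceil80/(\eta\alpha)\rceil$ steps, and let $\Delta_k=\mathrm{dist}(W_{k\tau})$. Call epoch $k$ *safe* if $\|W_{k\tau}-W_0\|_F+4\Delta_k\le R/4$.

In a safe epoch, apply (H.2) repeatedly with $Z$ fixed as the zero nearest to $W_{k\tau}$. Whatever the batches are, all iterates of the epoch satisfy
$$\|W_t-Z\|_F\le e^{81\nu^2}\Delta_k=e^{1/\iota}\Delta_k .$$
They therefore stay within $4\Delta_k$ of $W_{k\tau}$, and (H.3) applies throughout. So, given the past, $\mathbb E\Delta_{k+1}^2\le e^{-10}\Delta_k^2$.

Call an epoch *bad* if it is safe and $\Delta_{k+1}>e^{-3}\Delta_k$. By Markov's inequality, each epoch is bad with conditional probability at most $e^{-4}$.

**All epochs.** The probability that at least half of the first $k$ epochs are bad is at most $2^ke^{-2k}\le e^{-k}$. Let $k_0=\lceil\log(4/\zeta)\rceil\le\iota$. With probability at least $1-\zeta$, this happens for no $k\ge k_0$.

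On that event, we show by induction that every epoch is safe. If all epochs before $k$ are safe, then for $j\le k$ we have
$$\Delta_j\le e\Delta_0\quad(j<k_0),\qquad\Delta_j\le e^{-3j/2+j/(2\iota)}\Delta_0\le e^{-j}\Delta_0\quad(j\ge k_0).$$
Hence $\|W_{k\tau}-W_0\|_F+4\Delta_k\le4\sum_{j\le k}\Delta_j\le15\iota\Delta_0\le R/4$, so epoch $k$ is safe.

Finally, for $t$ in an epoch $k\ge k_0$, (P1) gives
$$f(W_t)\le\tfrac12n\beta\,(e\Delta_k)^2\le C\kappa\,e^{-2k}f(W_0).$$
Since $\tau=O(\kappa)$ and $f(W_0)\le CnL^2\log(nL/\zeta)$, Theorem 2 follows. ∎

## I Lower Bound on the Convergence Rate (Theorem 3)

**The instance.** Take the inputs of Theorem 4(b), and let $\kappa'=nL^3\sqrt{\log n}/\delta$. The condition number $\chi$ of $K$ is at least $\max(5/3,c\kappa')$. Let $v^-,v^+$ be orthonormal eigenvectors for the least and largest eigenvalues $\lambda^-,\lambda^+$. Give prefix $u\in\mathcal U$ the label $\frac12(v^-_u+v^+_u)\,e_1$, where $e_1\in\mathbb R^d$ is the first basis vector. Write $r^{(t)}=r(W_t)$ and $\bar v^\pm=v^\pm\otimes e_1$.

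Given $W_0$ and $A$, the variable $\langle\bar v^\pm,r^{(0)}\rangle+\frac12$ is a centered Gaussian. Whatever its variance, it lies in $[0.49,0.51]$ with probability at most $0.02$. Apply Theorem 5 with $\zeta=1/20$ and $s=\lfloor m^{3/4}\rfloor$. With probability at least $0.9$, its conclusions hold and
$$|\langle\bar v^\pm,r^{(0)}\rangle|\ge1/100\qquad\text{for both signs.}$$

**Linearization.** Let $T=\lfloor c\kappa'\log\frac1\varepsilon\rfloor$ and $\gamma=\eta m/(2d)\le\Gamma$. Let $\Sigma_t$ be the diagonal matrix that equals $n/b$ on the sequences in $S_t$ and zero elsewhere, so $\mathbb E\Sigma_t=I$.

Fix $N\ge1$, and let poly denote a polynomial in $n,L,d,\delta^{-1},\varepsilon^{-1},\Gamma,N$. While $\|r^{(t)}\|\le N$, each step taken from inside the ball of Theorem 5(b) has length at most $\mathrm{poly}\cdot m^{-1/2}$. That ball has radius at least $cL^{-5/2}m^{-3/8}$. So for $m\ge\mathrm{poly}$, the first $T$ such steps stay inside it. For any two points $W,W'$ of the ball, Theorem 5 gives
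$$\big\|\tfrac{2d}mJ(W')J(W)^*-K\otimes I_d\big\|\le\mathrm{poly}\cdot m^{-1/8}\sqrt{\log m}.$$
By (2.1), for $m\ge\mathrm{poly}$ and $t<T$, as long as the residual norms have stayed at most $N$,
$$r^{(t+1)}=\big(I-\gamma(K\otimes I_d)\Sigma_t\big)r^{(t)}+e^{(t)},\qquad\|e^{(t)}\|\le\frac{\sqrt\varepsilon}{T+1}. \tag{I.1}$$

For runs of GD whose loss stays below $\Gamma$, take $N=\sqrt{2\Gamma}$, which gives polynomial width. In general, take $N=CnL^2(2+\Gamma n^2L^3)^T$. Since $\|K\|\le nL^3$ and $\|\Sigma_t\|\le n$, induction with (I.1) shows that every run has residual norm at most $N$ up to time $T$.

**The slow direction.** For every $\gamma>0$, one of the two signs satisfies
$$|1-\gamma\lambda^\pm|\ge\frac{\chi-1}{\chi+1}\ge e^{-C/\kappa'}.$$
Take expectations in (I.1), using that $\Sigma_t$ is independent of $r^{(t)}$, and project onto the corresponding $\bar v^\pm$. For $t\le T$ and small enough $c$,
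$$\|\mathbb E\,r^{(t)}\|\ge\frac{e^{-Ct/\kappa'}}{100}-\sqrt\varepsilon\ge\frac{\varepsilon^{1/4}}{100}-\sqrt\varepsilon\ge2\sqrt\varepsilon .$$
By Jensen's inequality, $\mathbb Ef(W_t)\ge2\varepsilon$. ∎

# References

[1] Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS 2019.

[2] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[3] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS 2019. arXiv:1810.12065.

[4] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. ICLR 2021.

[5] L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

[6] S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

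[7] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[8] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[9] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT 2018.

[10] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. NeurIPS 2024.

[11] Y. Li, Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS 2018.

[12] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601.

[13] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML 2019.

[14] Z. Song. Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. Preprint, 2026. Result quoted as described in [5].

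[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] L. Wang, B. Shen, B. Hu, X. Cao. On the provable generalization of recurrent neural networks. NeurIPS 2021.

[17] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[18] D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS 2019.
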